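\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\op}{\mathrm{op}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cF}{\mathcal{F}}

\title{The Limit of On-Demand Orthogonalization:\\
A Tight Query--Communication Trade-off for\\
Deterministic Sharded Optimization in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sharded Muon saves communication by mixing full and blockwise
orthogonalization. Its known nonconvex guarantee depends on a weighted
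harmonic mean of the operator-norm smoothness $L_\op$ and the block-norm
smoothness $L_\B$. We prove a matching lower bound for all deterministic
first-order methods on sufficiently large models. Consider $T$ exact gradient
queries, $K$ ranks, initial gap $\Delta$, and $Q\ge C(KT)^4$ parameters in
matrices that satisfy mild shape conditions. If the ranks receive $B$ bits in
total, the minimax nuclear norm of the best queried gradient is
\[
\Theta\left(\sqrt{\frac{\Delta}
{(1+\min\{T,B/Q\})/L_\op+T/L_\B}}\right).
\]
The constants are absolute, and no logarithm is lost. The lower bound permits
arbitrary messages, unlimited memory, and independent decisions for different
matrices. A fixed model-level schedule attains it. In this setting, a method
that improves on the iteration count of Blockwise Muon by more than a constant
factor must receive a constant fraction of the bits used by Full Muon at
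constant precision.
\end{abstract}

\section{Introduction}

Muon moves each weight matrix along the polar factor of its gradient or
momentum \citep{jordan}. Under tensor parallelism, each of $K$ ranks stores one
shard of that matrix. A full update orthogonalizes the whole matrix and
requires communication. A blockwise update orthogonalizes the shards separately
and requires none. MuonBP alternates the two updates on a fixed schedule
\citep{khaled}. Muon-LoGo chooses between them online for each matrix
\citep{shen}. For one matrix, exact gradients, and a fraction $r$ of full
updates, both analyses give
\begin{equation}\label{eq:known}
\min_{t<T}\|\nabla f(X_t)\|_*
\le\sqrt{\frac{2\Delta L_{\mathrm{eff}}(r)}{T}},
\qquad
\frac1{L_{\mathrm{eff}}(r)}=\frac r{L_\op}+\frac{1-r}{L_\B}.
\end{equation}

This guarantee counts the full updates and ignores their timing. It therefore
leaves open whether on-demand selection can give a better rate. A method could
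use a better monitor or concentrate its budget on a few matrices. It could also
spend the same bandwidth on low-rank corrections, error feedback, or a reusable
preconditioner. The possible saving in iterations is the factor $L_\B/L_\op$,
which can be as large as $K$.

We show that, for deterministic methods on sufficiently large models, none of
these changes improves \eqref{eq:known} by more than a constant in the worst
case. The proof follows the whole optimization trajectory. A bound for a single
orthogonalization would not suffice, because a method can reuse old messages
and can infer cross-shard structure from later gradients. The ranks can even
signal to each other through the digits of an exact gradient.

The paper makes three contributions.
\begin{itemize}[leftmargin=1.5em]
\item We determine the query--communication trade-off of deterministic sharded
methods up to absolute constants, under the size conditions
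\eqref{eq:size}. The result covers every ratio $L_\B/L_\op\in[1,K]$ and every
communication budget. It assumes no span condition and no compressor model.
\item We treat several matrices jointly. Under the same conditions and at a
fixed word length, independent matrix-level decisions gain at most a constant
over a model-level schedule with the same size-weighted full-update ratio.
\item We construct a resisting oracle that hides a cross-shard direction for
$\Omega(L_\B/L_\op)$ queries unless $\Omega(Q)$ bits are delivered. It can renew
this direction repeatedly at no further cost in smoothness, and its answers are
exact gradients of one function.
\end{itemize}

\section{Related Work}

\noindent\textbf{Sharded orthogonalization.}
\citet{boreiko} study blockwise orthogonalization, and Dion distributes a
low-rank update \citep{ahn}. \citet{khaled} derive the harmonic mean in
\eqref{eq:known} for periodic schedules. \citet[Corollary~1]{shen} extend it to
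adaptive switching for one matrix. They also measure communication across
matrices by a size-weighted ratio and leave the product-space analysis open.
These convergence results are upper bounds for particular methods.

\smallskip
\noindent\textbf{Communication lower bounds.}
\citet{chen} bound the number of rounds for feature-partitioned convex problems
under a span restriction. \citet{gruntkowska} and \citet{tyurin} bound
server-to-worker communication in nonconvex data-parallel optimization. They
consider zero-respecting methods with random sparsification.
\citet{alistarh} count bits for sums of local functions, and \citet{menart}
study nonsmooth convex optimization with an oracle of limited capacity. In our
setting, each rank sees its own gradient shard exactly and can converge without
any messages. Communication only buys access to a better geometry.

\smallskip
\noindent\textbf{Oracle lower bounds.}
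\citet{hubler} and \citet{zhang} prove stochastic lower bounds for nuclear-norm
stationarity on one machine. Our construction uses several earlier ideas. The
outer chain follows \citet{carmon}, with a separate penalty for negative
coordinates as in \citet{tyurin}. The adaptively ordered maximum with offsets
comes from \citet{nemirovski} and \citet{guzman}. We smooth it by nesting an
asymmetric two-argument maximum, which avoids the logarithm in the smoothing of
\citet{guzman}. Two-argument smooth maxima also appear in the lower bounds of
\citet{bai}. Our second smooth maximum is a rescaled potential of
$1.5$-entmax \citep{peters}.

\section{Background and Motivation}
\label{sec:background}

The model has $S$ matrices $X^{(a)}\in\mathbb R^{m_a\times n_a}$ and
$Q=\sum_am_an_a$ parameters. The columns of each matrix are divided equally
among $K\ge2$ ranks. Row-sharded matrices are transposed first. We write
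$X=[X_1,\dots,X_K]$, where
$X_k\in\cH:=\prod_a\mathbb R^{m_a\times(n_a/K)}$ collects the shards of rank
$k$. The operator norm of a tuple of matrices is the largest of their operator
norms. Its dual $\|\cdot\|_*$ is the sum of their nuclear norms. The block norm
is $\|X\|_\B=\max_k\|X_k\|_\op$, and
\[
\|X\|_\B\le\|X\|_\op\le\sqrt K\,\|X\|_\B .
\]

\paragraph{Objectives.}
The class $\cF$ consists of differentiable functions with
$f(0)-\inf f\le\Delta$ whose gradients are $L_\op$-Lipschitz for
$\|\cdot\|_\op$ and $L_\B$-Lipschitz for $\|\cdot\|_\B$. Gradient differences
are measured in the respective dual norms. By the norm comparison, we may
assume $0<L_\op\le L_\B\le KL_\op$.

\paragraph{Methods.}
A \emph{deterministic sharded method} starts at $X_0=0$. Each step
$t=0,\dots,T-1$ has three parts.
\begin{enumerate}[leftmargin=2em,itemsep=0pt]
\item Rank $k$ chooses $X_{t,k}$ from its earlier gradient shards and messages.
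\item Rank $k$ observes the $k$th shard of $\nabla f(X_t)$ exactly.
\item A coordinator, which knows all queries, function values, and gradients so
far, sends each rank a finite binary string. The strings may be empty, and their
total length is $b_t$.
\end{enumerate}
All choices are Borel functions and may depend on the problem parameters.
Memory and computation are unlimited. The coordinator can simulate any
deterministic finite-bit protocol among the ranks. A broadcast is charged once
per recipient.

\paragraph{Budgets.}
A method has \emph{budget} $R$ if, for every sequence of oracle answers,
\begin{equation}\label{eq:budget}
\sum_{t<T}\min\{1,b_t/Q\}\le R .
\end{equation}
A method that delivers at most $B$ bits has budget $\min\{T,B/Q\}$. A method
that communicates in at most $R$ steps has budget $R$, whatever its message
lengths.

\paragraph{Size conditions.}
The lower bound assumes
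\begin{equation}\label{eq:size}
K^2\le n_a\le4m_a\ \text{ and }\ m_a\ge\log S\quad\text{for all }a,
\qquad Q\ge C_0(KT)^4,
\end{equation}
where $C_0$ is a sufficiently large absolute constant. For example, one square
matrix suffices if its side is a multiple of $K$ and is at least
$\sqrt{C_0}(KT)^2$. Below, $C$ denotes an absolute constant that may change
between occurrences.

\section{Method}
\label{sec:method}

This section constructs the hard objective at unit scale. Set
\[
M=\lfloor L_\B/L_\op\rfloor\in\{1,\dots,K\},\qquad \delta=10^{-4}.
\]

\subsection{Normalized geometry}

We equip $\cH$ and $\cH^K$ with the inner products
\[
\langle A,A'\rangle=\frac KQ\sum_am_a
\operatorname{tr}\bigl(A^{(a)\top}A'^{(a)}\bigr),
\qquad
\langle X,X'\rangle=\frac1K\sum_k\langle X_k,X'_k\rangle .
\]
The induced norm has no subscript and satisfies $\|X\|\le\|X\|_\B$. We write
$Df$ for the gradient in this inner product and $\partial_H$ for the derivative
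in direction $H$. Since $(\nabla f)^{(a)}=(m_a/Q)(Df)^{(a)}$, the shards of $Df$
and $\nabla f$ carry the same information.

In each factor of $\cH$, choose $M$ disjoint groups of
$\lfloor n_a/(KM)\rfloor\ge1$ columns. Let $P_i$ keep the $i$th group of every
factor and erase all other columns. It acts on $\cH^K$ shard by shard. On $\cH$,
\[
\operatorname{rank}P_i\ge\frac Q{2KM},\qquad
\|P_iA\|\le\frac{\|A\|_\op}{\sqrt M}.
\]
For $H\in\cH^K$, define
\[
\bar H=\frac1K\sum_kH_k,\qquad
\tn H^2=\|H\|^2+M^2\max_i\|P_i\bar H\|^2 .
\]
We have $\|\bar H\|_\op\le\min\{\|H\|_\op/\sqrt K,\|H\|_\B\}$ and
$\|\bar H\|\le\|H\|$. Hence
\begin{equation}\label{eq:triple}
\tn H^2\le2\min\bigl\{\|H\|_\op^2,\ M\|H\|_\B^2,\ K^2\|H\|^2\bigr\}.
\end{equation}
Smoothness in $\tn\cdot$ thus gives both smoothness conditions at once.

\subsection{Hidden cross-shard directions}

A \emph{link} consists of a subspace $\cE_j\subseteq\cH^K$, a permutation
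$\pi_j$ of $\{1,\dots,M\}$, and elements $N_j,V_{j,1},\dots,V_{j,M}$ of $\cE_j$
such that
\begin{equation}\label{eq:link}
\begin{gathered}
V_{j,i}=[v_{j,i},\dots,v_{j,i}],\qquad P_iv_{j,i}=v_{j,i},\qquad
\|V_{j,i}\|^2\le2/M,\\
\bar N_j=0,\qquad \tfrac12\le\|N_j\|^2\le2,\qquad \|N_j\|_\op\le100 .
\end{gathered}
\end{equation}
A \emph{chain} is a sequence of links with mutually orthogonal subspaces. Let
$\Pi_j$ and $\Pi_{<j}$ be the orthogonal projections onto $\cE_j$ and
$\cE_{<j}=\cE_1+\dots+\cE_{j-1}$. Define
\[
G_j=N_j+\sum_iV_{j,i},\qquad W_j=N_j-\sum_iV_{j,i},\qquad
w_j(X)=\bigl(M\langle V_{j,i},X\rangle\bigr)_{i\le M}.
\]
The gradients will expose $G_j$, while progress will require a move along
$W_j$. A rank must therefore separate the common part of its shard from the
private part. Each query will reveal the common part in only one column group.

\subsection{Two smooth maxima}

Let $\phi_0(x)=e^{x-1}$ for $x\le1$ and $\phi_0(x)=x$ for $x\ge1$. Let $\phi$ be
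its convolution with a smooth even probability density supported in $[-1,1]$.
For $w\in\mathbb R^M$ and a permutation $\pi$, put $\eta=\delta/(2M)$ and
\begin{equation}\label{eq:beta}
x_s=\frac{w_{\pi(s)}}\eta-2s,\quad z_M=x_M,\quad
z_s=z_{s+1}+\phi(x_s-z_{s+1}),\quad \beta_\pi(w)=\eta z_1 .
\end{equation}
For a vector $v$ of any length, put
\begin{equation}\label{eq:sigma}
\sigma(v)=\min_{\tau\in\mathbb R}
\Bigl\{\tau+\frac1{3\delta^2}\sum_i(v_i-\tau)_+^3\Bigr\}.
\end{equation}
Both functions lie between the maximum minus $\delta$ and the maximum
(Lemma~\ref{lem:max}). The function $\beta_\pi$ hides the unrevealed
coordinates, but its curvature grows with $M$. The function $\sigma$ has
constant curvature.

\subsection{Chained objective}

Fix a smooth $\Psi$ with $\Psi=0$ on $(-\infty,1]$, $\Psi=1$ on $[2,\infty)$,
and $0\le\Psi'\le2$. For a chain of $J$ links, define
\begin{equation}\label{eq:scores}
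\begin{aligned}
p_j(X)&=\langle G_j,X\rangle
-\tfrac14\Bigl(\sqrt{1+\|\Pi_jX\|^2}-1\Bigr),\\
\hat u_j&=p_j-2\beta_{\pi_j}(w_j),\qquad \check u_j=p_j-2\sigma(w_j),\\
\lambda_j&=1-\Psi\bigl(3\sigma(0,\hat u_{j+1},-\hat u_{j+1},\dots,
\hat u_J,-\hat u_J)\bigr),\\
u_j&=\check u_j+\lambda_j(\hat u_j-\check u_j).
\end{aligned}
\end{equation}
In particular, $\lambda_J=1$. The factor $\lambda_j$ switches link $j$ to the
low-curvature maximum as soon as a later link becomes active. Let
$\Phi(x)=2+\arctan x$ and $h(x)=\int_x^\infty\Psi(-s)\,ds$. With $u_0=2$, set
\begin{equation}\label{eq:chain}
f^{[J]}(X)=F(u_1(X),\dots,u_J(X)),\qquad
F(u)=\sum_{j=1}^J\bigl[h(u_j)-\Psi(u_{j-1})\Phi(u_j)\bigr].
\end{equation}
We write $f^{[j]}$ for the same construction applied to the first $j$ links.

\subsection{Exact answers with short descriptions}
\label{sec:flatten}

The scalar coefficients in $Df^{[J]}$ depend on all shards. As exact real
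numbers, they could carry unlimited information between ranks. We round them and
then alter the objective so that the rounded gradient is exact. The alteration
uses a standard logarithmic cutoff.

Let $\omega=C_2K^2T$, with $C_2$ a sufficiently large absolute constant, and let
$r_t=e^{-(t+1)\omega}$. Starting from a function $f_0$, process the queries in
order.
\begin{itemize}[leftmargin=1.5em]
\item If $\|X_t-X_s\|\le r_t/2$ for some $s<t$, take the least such $s$. Set
$g_t=g_s$ and $f_{t+1}=f_t$.
\item Otherwise choose $g_t$ with $\|g_t-Df_t(X_t)\|\le r_{t+1}$ and set
\begin{equation}\label{eq:flatten}
\begin{aligned}
f_{t+1}(X)&=(1-\chi_t(X))f_t(X)
+\chi_t(X)\bigl(f_t(X_t)+\langle g_t,X-X_t\rangle\bigr),\\
\chi_t(X)&=\Psi\Bigl(\frac2\omega\log\frac{r_t}{\|X-X_t\|}\Bigr),
\qquad \chi_t(X_t)=1 .
\end{aligned}
\end{equation}
\end{itemize}
We call this procedure \emph{flattening}. It reports the value $f_t(X_t)$ and
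the gradient $g_t$. To compute them, it needs only the earlier queries and
answers, together with $X_t$, $f_0(X_t)$, and $Df_0(X_t)$
(Lemma~\ref{lem:flatten}).

\subsection{Resisting oracle}

Algorithm~\ref{alg:oracle} divides the run into phases and builds one link per
phase. Phase $j$ begins with query $t_j$. A phase ends when the method has used
enough queries or enough communication.

\begin{algorithm}[ht]
\caption{Resisting oracle}
\label{alg:oracle}
\begin{algorithmic}[1]
\State $j\gets0$
\For{each query $X_t$, $t=0,\dots,T-1$}
\If{$t=0$, or $t-t_j>M/256$, or $\sum_{s=t_j}^{t-1}b_s>Q/4096$}
\State If $j\ge1$, complete $\pi_j$ in increasing order
\State $j\gets j+1$ and $t_j\gets t$
\State Choose $N_j,V_{j,1},\dots,V_{j,M}$ by Lemma~\ref{lem:hidden}, and let
$\cE_j$ be their span
\EndIf
\State Enlarge $\cE_j$ to contain $Y_t=X_t-\Pi_{<j}X_t$
\State Let $\pi_j(t-t_j+1)$ be the least maximizer of $w_{j,i}(X_t)$ among unused
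indices $i$
\State Evaluate $f^{[j]}(X_t)$ and $Df^{[j]}(X_t)$
\State Use them as $f_0(X_t)$ and $Df_0(X_t)$ in flattening, and report its answer
\EndFor
\State Complete the last permutation in increasing order
\end{algorithmic}
\end{algorithm}

The indices already assigned to $\pi_j$ are called \emph{revealed}. It remains to
specify the rounding. For a query $t$ of phase $j$ and a rank $k$, list the
$k$th shards of
\begin{equation}\label{eq:list}
\text{a fixed basis of }\cE_{<j},\quad X_0,\dots,X_t,\quad g_0,\dots,g_{t-1},
\quad G_j,\quad\text{the revealed }V_{j,i}.
\end{equation}
Lemma~\ref{lem:consistent} shows that this list has at most $4KT$ elements and
that its span contains the $k$th shard of $Df_t(X_t)$. Apply Gram--Schmidt to the
list, skipping dependent elements. Obtain $g_{t,k}$ by rounding each coordinate
of that shard down to a multiple of $r_{t+1}/(4KT)$. The resulting error is at
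most $r_{t+1}$.

\section{Theoretical Analysis}

Define
\begin{equation}\label{eq:rate}
\varepsilon_\star(T,R)=\sqrt{\frac{\Delta}{(1+R)/L_\op+T/L_\B}} .
\end{equation}
The \emph{error} of a method on $f$ is $\min_{t<T}\|\nabla f(X_t)\|_*$.
Appendix~\ref{app:aux} states the supporting lemmas, and
Appendix~\ref{app:proofs} proves all results.

\subsection{Lower bound}

\begin{theorem}[Query--communication lower bound]
\label{thm:lower}
There are absolute constants $c,C_0>0$ with the following property. Let $K\ge2$,
$T\ge1$, $R\ge0$, $\Delta>0$, and $0<L_\op\le L_\B\le KL_\op$, and assume
\eqref{eq:size}. For every deterministic sharded method with budget $R$, there is
a twice continuously differentiable $f\in\cF$ on which its error is at least
$c\,\varepsilon_\star(T,R)$.
\end{theorem}

\subsection{Attainment by a fixed schedule}

The next result is the descent argument of \citet{khaled} and \citet{shen},
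applied to the product norm with quantized full updates.

\begin{proposition}[Finite-bit model-level updates]
\label{prop:upper}
Suppose $n_a\le4m_a$ for all $a$, and let $0\le R\le T$. Fix any
$\min\{\lfloor R\rfloor,T-1\}$ of the first $T-1$ steps. There is a deterministic
sharded method that makes quantized full updates of all matrices at those steps,
makes blockwise updates otherwise, and has error at most
$8\varepsilon_\star(T,R)$ on every $f\in\cF$. Each full step delivers at most
$CQ$ bits.
\end{proposition}

\subsection{Minimax trade-off}

\begin{corollary}[Optimality of the harmonic mean]
\label{cor:minimax}
Under the assumptions of Theorem~\ref{thm:lower}, the minimax error of
deterministic sharded methods over $\cF$ is, up to absolute constants,
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $\varepsilon_\star(T,R)$ when at most $R\le T$ steps may contain messages;
\item $\varepsilon_\star(T,\min\{T,B/Q\})$ when at most $B$ bits may be delivered;
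\item $\sqrt{\Delta L_{\mathrm{eff}}(r)/T}$ when the budget is $rT$ and
$1/T\le r\le1$.
\end{enumerate}
\end{corollary}

\begin{corollary}[Blockwise time or full communication]
\label{cor:dichotomy}
Under the assumptions of Theorem~\ref{thm:lower}, suppose that a deterministic
sharded method with budget $R$ has error at most $\varepsilon$ on all of $\cF$,
where $0<\varepsilon^2\le c^2L_\op\Delta/3$. Then
\[
T\ge\frac{c^2}3\frac{L_\B\Delta}{\varepsilon^2}
\qquad\text{or}\qquad
R\ge\frac{c^2}3\frac{L_\op\Delta}{\varepsilon^2}.
\]
\end{corollary}

\section{Analysis}

This section discusses deterministic methods under \eqref{eq:size}.

\subsection{How Much Communication Does a Speedup Require?}

Blockwise Muon reaches error $\varepsilon$ in $O(L_\B\Delta/\varepsilon^2)$ steps
without messages. Quantized Full Muon uses $O(L_\op\Delta/\varepsilon^2)$ steps
and $O(QL_\op\Delta/\varepsilon^2)$ bits. By Corollary~\ref{cor:dichotomy}, a
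method that beats the first step count by a sufficiently large constant needs a
constant fraction of the second bit count. It also needs a constant fraction as
many communicating steps. Mixing the two updates lowers the communication per
step. It cannot save more than a constant factor in both time and total
communication.

\subsection{Comparison with Matrix-Level Decisions}

Consider any monitor that selects full updates separately for each matrix.
Suppose that updates are sent in $\mathsf w$-bit words and that the
size-weighted full-update ratio of \citet{shen} is capped at $\rho\in[1/T,1]$.
The updates then cost at most $\mathsf w\rho TQ$ bits. The decisions cost $KS$
bits per step, and $KS\le Q/K$ because $Q\ge SK^4/4$. The method has budget
$\mathsf w\rho T+T/K$, so its worst-case error is at least
\[
\frac c{\sqrt{\mathsf w+3}}\sqrt{\frac{\Delta L_{\mathrm{eff}}(\rho)}T}.
\]
This remains true if the monitor inspects all full gradients for free.
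Proposition~\ref{prop:upper} attains the same order at fixed $\mathsf w$ with one
schedule for the whole model.

\subsection{Why Two Smooth Maxima Are Used}

For one link, the curvature of $\beta_{\pi_j}$ in direction $H$ is at most a
constant times $M|w_j(H)|_\infty^2$. The operator norm controls this quantity
because each $V_{j,i}$ repeats across the shards. It does not control the sum
over links, since different links can attain their maxima in different column
groups. The switch in \eqref{eq:scores} leaves at most two links that use
$\beta_{\pi_j}$ directly at any point. The smoothness constant is therefore
independent of the length of the chain.

\section{Conclusion}

For deterministic methods with exact gradients on sufficiently large models, the
harmonic-mean rate of sharded Muon is the minimax rate up to absolute constants.
A fixed schedule attains it. A provable advantage in rate for on-demand
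orthogonalization must therefore use additional structure in the objective or a
different oracle or algorithm model.

\section{Limitations}

The hard function depends on the method. For a randomized method, the theorem
gives a hard function for each fixed seed. It does not bound the expected error
on a function chosen before the seed. The requirement $Q\ge C_0(KT)^4$ exceeds
practical model sizes for long runs, and the constants are not optimized. The
model charges a broadcast once per recipient and gives the optimizer no access to
activations. The result concerns worst-case nonconvex objectives and is
compatible with the empirical gains reported by \citet{shen}.

\section{Ethical Consideration}

This work is theoretical. It uses no data and trains no model.

\begin{thebibliography}{99}

\bibitem[Ahn et~al.(2025)]{ahn}
K.~Ahn et al. 2025. Dion: Distributed orthonormalized updates. arXiv:2504.05295.

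\bibitem[Alistarh and Korhonen(2020)]{alistarh}
D.~Alistarh and J.~H. Korhonen. 2020. Towards tight communication lower bounds
for distributed optimisation. arXiv:2010.08222.

\bibitem[Bai(2026)]{bai}
C.~S. Bai. 2026. Tight lower bounds under matched high-order H\"older smoothness
and uniform convexity. arXiv:2611.05527.

\bibitem[Boreiko et~al.(2025)]{boreiko}
V.~Boreiko, Z.~Bu, and S.~Zha. 2025. Towards understanding orthogonalization in
Muon. ICML workshop paper.

\bibitem[Boucheron et~al.(2013)]{boucheron}
S.~Boucheron, G.~Lugosi, and P.~Massart. 2013. \emph{Concentration
Inequalities}. Oxford University Press.

\bibitem[Carmon et~al.(2020)]{carmon}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford. 2020. Lower bounds for
finding stationary points I. \emph{Mathematical Programming}, 184:71--120.

\bibitem[Chen et~al.(2016)]{chen}
Z.~Chen, L.~Luo, and Z.~Zhang. 2016. Communication lower bounds for distributed
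convex optimization: Partition data on features. arXiv:1612.00599.

\bibitem[Gruntkowska et~al.(2024)]{gruntkowska}
K.~Gruntkowska, A.~Tyurin, and P.~Richt\'arik. 2024. Improving the worst-case
bidirectional communication complexity for nonconvex distributed optimization
under function similarity. arXiv:2402.06412.

\bibitem[Guzm\'an and Nemirovski(2015)]{guzman}
C.~Guzm\'an and A.~Nemirovski. 2015. On lower complexity bounds for large-scale
smooth convex optimization. \emph{Journal of Complexity}, 31:1--14.

\bibitem[H\"ubler et~al.(2026)]{hubler}
F.~H\"ubler, T.~Pethick, and S.~Sra. 2026. Free heavy-tailed lunch for Muon: A
theoretical justification of empirical success. arXiv:2606.14560.

\bibitem[Jordan et~al.(2024)]{jordan}
K.~Jordan et al. 2024. Muon: An optimizer for hidden layers in neural networks.
Blog post.

\bibitem[Khaled et~al.(2025)]{khaled}
A.~Khaled, K.~Ozkara, T.~Yu, M.~Hong, and Y.~Park. 2025. MuonBP: Faster Muon via
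block-periodic orthogonalization. arXiv:2510.16981.

\bibitem[Menart and Nikolov(2025)]{menart}
M.~Menart and A.~Nikolov. 2025. On the gradient complexity of private
optimization with private oracles. arXiv:2511.13999.

\bibitem[Nemirovski and Yudin(1983)]{nemirovski}
A.~Nemirovski and D.~Yudin. 1983. \emph{Problem Complexity and Method Efficiency
in Optimization}. Wiley.

\bibitem[Peters et~al.(2019)]{peters}
B.~Peters, V.~Niculae, and A.~F.~T. Martins. 2019. Sparse sequence-to-sequence
models. In \emph{Proceedings of ACL}.

\bibitem[Shen and Li(2026)]{shen}
J.~Shen and X.~Li. 2026. Muon-LoGo: Local orthogonalization with on-demand
global corrections. arXiv:2611.39929.

\bibitem[Tyurin(2025)]{tyurin}
A.~Tyurin. 2025. Proving the limited scalability of centralized distributed
optimization via a new lower bound construction. arXiv:2506.23836.

\bibitem[Vershynin(2018)]{vershynin}
R.~Vershynin. 2018. \emph{High-Dimensional Probability}. Cambridge University
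Press.

\bibitem[Zhang and Lin(2026)]{zhang}
J.~Zhang and T.~Lin. 2026. Tight complexity of Muon under heavy-tailed noise.
arXiv:2605.18528.

\end{thebibliography}

\appendix

\section{Auxiliary Theoretical Results}
\label{app:aux}

\paragraph{Standard facts.}
Let $E$ be an $m\times n$ matrix with independent centered entries. If the
entries are bounded by $s$ in absolute value, then
$\mathbb E\|E\|_\op\le Cs(\sqrt m+\sqrt n)$
\citep[Theorem~4.4.5]{vershynin}. If they are Gaussian with variance $s^2$, then
$\mathbb E\|E\|_\op\le s(\sqrt m+\sqrt n)$ \citep[Theorem~7.3.1]{vershynin} and
$\mathbb E\exp(\theta(\|E\|_\op-\mathbb E\|E\|_\op))\le e^{\theta^2s^2/2}$ for
all real $\theta$ \citep[Theorem~5.5]{boucheron}.

\begin{lemma}[Smooth maxima]
\label{lem:max}
The functions $\beta_\pi$ and $\sigma$ are $C^2$. Their values at $v$ lie in
$[\max_iv_i-\delta,\max_iv_i]$, and their gradients are probability vectors.
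Moreover:
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $|\partial_y^2\beta_\pi|\le(8M/\delta)|y|_\infty^2$ and
$|\partial_y^2\sigma|\le(2/\delta)|y|_2^2$ for every direction $y$.
\item If $w_{\pi(s)}=\max_{r\ge s}w_{\pi(r)}$, then $\beta_\pi(w)$ and
$\nabla\beta_\pi(w)$ do not depend on the order of $\pi(s+1),\dots,\pi(M)$. The
gradient is supported on $\pi(1),\dots,\pi(s)$.
\item Deleting coordinates smaller than $\max_iv_i-\delta$ does not change
$\sigma(v)$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Properties of the chain]
\label{lem:chain}
There is an absolute constant $C_1$ such that every chain of $J$ links satisfies
the following.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $f^{[J]}$ is $C^2$, and $f^{[J]}(0)-\inf f^{[J]}\le4J$.
\item $|\partial_Hf^{[J]}|\le C_1J\tn H$ and
$|\partial_H^2f^{[J]}|\le C_1\tn H^2$ everywhere.
\item If $u_j(X)<2$ for some $j\ge1$, then
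$\partial_{N_i}f^{[J]}(X)\le-1/20$ for some $i$.
\item If $X\in\cE_1+\dots+\cE_j$ and $\hat u_j(X)<1$, then $f^{[J]}=f^{[j]}$ near
$X$.
\item $\hat u_j(X)\le\langle W_j,X\rangle-\frac14\|\Pi_jX\|+\frac14+2\delta$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Flattening]
\label{lem:flatten}
Let $f_0$ be $C^2$ with $|\partial_H^2f_0|\le C_1\tn H^2$. If $C_2$ is
sufficiently large, the following statements hold for every $t\le T$.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $f_t$ is $C^2$, and $|\partial_H^2f_t|\le(C_1+1)\tn H^2$.
\item $|f_t-f_0|\le1/100$ and $\|Df_t-Df_0\|\le1/100$ everywhere.
\item $f_t(X_s)=f_s(X_s)$ and $Df_t(X_s)=g_s$ for $s<t$.
\item For any $X$, the pair $(f_t(X),Df_t(X))$ is determined by $X$, $f_0(X)$,
$Df_0(X)$, and the first $t$ queries and answers. The vector $Df_t(X)$ lies in
the span of $Df_0(X)$ and the vectors $g_s$, $X-X_s$ with $s<t$.
\end{enumerate}
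\end{lemma}

Call phase $j$ \emph{blocked} if $\hat u_j(X_t)<1$ at each of its queries.

\begin{lemma}[Consistency]
\label{lem:consistent}
Suppose that, in each phase $l\le j$, the chosen elements satisfy
\eqref{eq:link} and are orthogonal to $\cE_{<l}$. Suppose also that the phases
before $j$ are blocked. Then Algorithm~\ref{alg:oracle} is well defined through
phase $j$, and all its answers so far are those obtained by flattening the
completed function $f^{[j]}$. At every query of phase $j$, the list
\eqref{eq:list} has at most $4KT$ elements, its span contains $Df_t(X_t)$, and
$\|Df_t(X_t)\|\le CKT$.
\end{lemma}

\begin{lemma}[Hidden direction]
\label{lem:hidden}
Assume \eqref{eq:size}. Fix the run up to and including the choice of $X_{t_j}$.
Suppose that the earlier links form a chain and that their phases are blocked.
There are elements $N_j,V_{j,1},\dots,V_{j,M}$, orthogonal to $\cE_{<j}$ and
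satisfying \eqref{eq:link}, for which phase $j$ is blocked.
\end{lemma}

\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:max}}

\begin{proof}
The function $\phi_0$ is $C^1$ with Lipschitz derivative. It satisfies
$0\le\phi_0''\le\phi_0'\le1$ almost everywhere and $\phi_0(x)\ge\max\{x,0\}$.
Convolution and Jensen's inequality give
\[
0\le\phi''\le\phi'\le1,\qquad \phi(x)\ge\max\{x,0\},\qquad
\phi(x)=x\quad(x\ge2).
\]
Thus $(x,z)\mapsto z+\phi(x-z)$ is nondecreasing in both arguments and is at
least $\max\{x,z\}$. It follows that $z_1\ge\max_sx_s$ and
$\beta_\pi(w)\ge\max_iw_i-\delta$.

Put $\mu_s=\max_{r\ge s}w_{\pi(r)}$. Monotonicity, $\phi(2)=2$, and downward
induction give $z_s\le\mu_s/\eta-2s$. The case $s=1$ proves
$\beta_\pi(w)\le\max_iw_i$. If $s<M$ and $w_{\pi(s)}=\mu_s$, the same inequality
gives $x_s-z_{s+1}\ge2$. Then $z_s$ and $x_s$ have the same value and gradient at
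$w$, which proves (b).

Differentiate \eqref{eq:beta} in direction $y$, and evaluate $\phi'$ and $\phi''$
at $x_s-z_{s+1}$:
\[
z_s'=(1-\phi')z_{s+1}'+\phi'x_s',\qquad
z_s''=(1-\phi')z_{s+1}''+\phi''\cdot(x_s'-z_{s+1}')^2 .
\]
The first identity shows that $\nabla\beta_\pi$ is a probability vector and that
$|z_s'|\le|y|_\infty/\eta$. Since $\phi''\le\phi'$, the second gives
$0\le z_s''\le4|y|_\infty^2/\eta^2$ by induction. This proves the first bound in
(a).

The minimizer in \eqref{eq:sigma} is the unique solution of
$\sum_i(v_i-\tau)_+^2=\delta^2$. It lies in $[\max_iv_i-\delta,\max_iv_i)$. This
proves (c) and $\sigma(v)\ge\max_iv_i-\delta$. Testing $\tau=\max_iv_i$ proves the
upper bound. By the implicit function theorem, the minimizer is $C^1$ in $v$.
Hence $\partial_i\sigma=(v_i-\tau)_+^2/\delta^2$ is $C^1$, and these derivatives
sum to one. With $d_i=2(v_i-\tau)_+/\delta^2\le2/\delta$, the Hessian is
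$\operatorname{diag}(d)-dd^\top/\sum_id_i$. It lies between $0$ and
$(2/\delta)I$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:chain}}

\begin{proof}
Lemma~\ref{lem:max} gives $|\hat u_j-\check u_j|\le2\delta$, and $u_j$ lies
between these two values. If $\Pi_jX=0$, all three lie in $[0,2\delta]$. The
elements $N_j,V_{j,1},\dots,V_{j,M}$ are mutually orthogonal, so $\|G_j\|\le2$.
Also,
\begin{equation}\label{eq:partial}
\partial_jF=-\Psi(-u_j)-\Psi(u_{j-1})\Phi'(u_j)-\Psi'(u_j)\Phi(u_{j+1}),
\end{equation}
where the last term is absent for $j=J$. Each term is nonpositive, and
$|\partial_jF|\le10$. The Hessian of $F$ is tridiagonal with bounded entries, so
its Euclidean operator norm is at most $C$.

\paragraph{Parts (a) and (e).}
All component functions are $C^2$. Since $h\ge0$ and $0<\Phi<4$, we have
$F\ge-4J$. At the origin every $h(u_j)$ vanishes, so $f^{[J]}(0)\le0$. For (e),
use $\sqrt{1+x^2}\ge x$ and
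\[
\beta_{\pi_j}(w_j(X))\ge\frac1M\sum_iw_{j,i}(X)-\delta
=\Bigl\langle\sum_iV_{j,i},X\Bigr\rangle-\delta .
\]

\paragraph{At most two links need the switch.}
Fix $X$. Let $j_*$ be the last index with $|\hat u_{j_*}(X)|>3/4$, or $0$ if
there is none. If $j<j_*$, the value of $\sigma$ in the definition of $\lambda_j$
exceeds $2/3$. If $j>j_*$, then $|u_j(X)|<1$. Consequently, in a neighborhood of
$X$,
\begin{equation}\label{eq:two}
u_j=\check u_j\ \text{ for }j<j_*,\qquad
\text{and the summands of $F$ with }j\ge j_*+2\text{ vanish.}
\end{equation}

\paragraph{Part (b).}
Take $\tn H=1$, and let primes denote derivatives in direction $H$. For fixed
$i$, the vectors $v_{j,i}$ are orthogonal. Bessel's inequality gives
\[
\sum_jw_{j,i}(H)^2\le2M\|P_i\bar H\|^2\le\frac2M .
\]
Therefore $M|w_j(H)|_\infty^2\le2$ for each $j$, and
$\sum_j|w_j(H)|_2^2\le2$. Set $y_j=\|\Pi_jH\|+|w_j(H)|_2$, so that
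$\sum_jy_j^2\le6$. Lemma~\ref{lem:max} yields
\[
|\check u_j'|+|\hat u_j'|\le Cy_j,\qquad |\check u_j''|\le Cy_j^2,\qquad
|\hat u_j''|\le Cy_j^2+CM|w_j(H)|_\infty^2\le C .
\]
Let $s_j$ be the value of $\sigma$ in the definition of $\lambda_j$. Since
$\nabla\sigma$ is a probability vector,
\[
|s_j'|\le\max_l|\hat u_l'|\le C,\qquad
|s_j''|\le\frac4\delta\sum_l|\hat u_l'|^2+\max_l|\hat u_l''|\le C .
\]
Together with $|\hat u_j-\check u_j|\le2\delta$, these bounds give
$|u_j'|+|u_j''|\le C$ for every $j$. The first assertion of (b) follows. For the
second, \eqref{eq:two} gives
\[
|\partial_H^2f^{[J]}(X)|
\le C\sum_{j\le\min\{j_*+1,J\}}\bigl(|u_j'|^2+|u_j''|\bigr)
\le C\sum_{j<j_*}y_j^2+C\le C .
\]

\paragraph{Part (c).}
Let $i\ge1$ be the first index with $u_i(X)<2$. Then $\Psi(u_{i-1})=1$. If
$u_i\le-2$, the first term of \eqref{eq:partial} is $-1$. Otherwise the second
term is at most $-1/5$. In both cases, $\partial_iF\le-1/5$.

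Now differentiate in direction $N_i$. Every $w_j$ is constant in this direction
because $\bar N_i=0$. Every $p_j$ with $j\ne i$ is constant by orthogonality.
Further,
\[
\gamma:=p_i'\ge\|N_i\|^2-\tfrac14\|N_i\|\ge0.3 .
\]
Thus $u_i'=\gamma$, and $u_j'=0$ for $j>i$. For $j<i$, we have
$|\lambda_j'|\le6\gamma$ and
$|u_j'|=|\lambda_j'|\,|\hat u_j-\check u_j|\le12\delta\gamma$. By \eqref{eq:two},
only $j_*$ and $j_*+1$ can contribute among these indices. Hence
\[
\partial_{N_i}f^{[J]}(X)\le-\gamma/5+2\cdot10\cdot12\delta\gamma\le-1/20 .
\]

\paragraph{Part (d).}
For $l>j$, the values $\hat u_l(X)$ and $u_l(X)$ lie in $[0,2\delta]$. Fix
$i\le j$. If $|\hat u_l(X)|\le1/4$ for all $i<l\le j$, then $\lambda_i=1$ near
$X$ in both the full chain and the chain of $j$ links. Otherwise,
Lemma~\ref{lem:max}(c) permits the deletion of the arguments $\pm\hat u_l$ with
$l>j$ throughout a neighborhood of $X$. In both cases the two chains have the
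same $u_i$ near $X$. In particular, $u_j=\hat u_j<1$ there. The summands of $F$
with index greater than $j$ therefore vanish near $X$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:flatten}}

\begin{proof}
Put $\Lambda=2C_1K^2+1$. We prove by induction that
\[
|\partial_H^2f_t|\le C_1\tn H^2+(t/T)\|H\|^2 .
\]
By \eqref{eq:triple}, the right side is at most $\Lambda\|H\|^2$. Only steps that
use \eqref{eq:flatten} need attention. Write $f_{t+1}=f_t-\chi_te_t$, where
$e_t(X)=f_t(X)-f_t(X_t)-\langle g_t,X-X_t\rangle$, and let $\varrho=\|X-X_t\|$.
The cutoff equals one for $\varrho\le r_{t+1}$ and vanishes for
$\varrho\ge r_te^{-\omega/2}$. It is therefore smooth. For $\varrho\ge r_{t+1}$,
\[
|e_t|\le2\Lambda\varrho^2,\quad \|De_t\|\le2\Lambda\varrho,\quad
\|D\chi_t\|\le\frac C{\omega\varrho},\quad
|\partial_H^2\chi_t|\le\frac{C\|H\|^2}{\omega\varrho^2}.
\]
In the identity
\[
\partial_H^2f_{t+1}=(1-\chi_t)\partial_H^2f_t
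-2\partial_H\chi_t\,\partial_He_t-e_t\,\partial_H^2\chi_t ,
\]
the last two terms total at most $C\Lambda\|H\|^2/\omega$ in absolute value. This
is at most $\|H\|^2/T$ when $C_2$ is large. The induction closes and proves (a).

For $\varrho\le r_{t+1}$, we have $|e_t|+\|De_t\|\le C\Lambda r_{t+1}$. Combined
with the preceding estimates, this shows that one step changes the value and the
gradient by at most $C\Lambda r_t$ everywhere. The total change is at most
$C\Lambda Te^{-\omega}\le1/100$, which proves (b).

For (c), we show inductively that $f_t$ equals
$f_s(X_s)+\langle g_s,X-X_s\rangle$ on the ball of radius $r_t$ around each $X_s$
with $s<t$. If step $t$ repeats an answer, its ball of radius $r_{t+1}$ lies
inside the corresponding earlier ball. Otherwise the modification is supported
within distance $r_t/4$ of $X_t$, while every earlier query is more than $r_t/2$
away. The earlier balls of radius $r_{t+1}$ are untouched, and $\chi_t=1$ on the
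new one.

Part (d) follows by differentiating \eqref{eq:flatten} and using induction,
because $D\chi_s(X)$ is a multiple of $X-X_s$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:consistent}}

\begin{proof}
Every generator of $\cE_l$ is orthogonal to $\cE_{<l}$, so the links form a
chain. Let $X_t$ be a query of phase $j$. Then $X_t\in\cE_{<j}+\cE_j$ and
$\Pi_jX_t=Y_t$. Both facts survive every later enlargement of $\cE_j$.

The last link enters $f^{[j]}$ only through $\hat u_j$. The gradient of $p_j$ at
$X_t$ is a combination of $G_j$ and $Y_t$. By the choice of the revealed index,
Lemma~\ref{lem:max}(b) applies to $w_j(X_t)$. Thus $f^{[j]}(X_t)$ and
$Df^{[j]}(X_t)$ do not depend on the later completion of $\cE_j$ and $\pi_j$.
The gradient lies in the span of $\cE_{<j}$, $X_t$, $G_j$, and the revealed
$V_{j,i}$. The same reasoning applies to each earlier phase $l$. Near the queries
of that phase, Lemma~\ref{lem:chain}(d) gives $f^{[l]}=f^{[j]}$. All values and
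gradients passed to flattening are therefore those of the completed $f^{[j]}$.

Lemma~\ref{lem:flatten}(d) now places $Df_t(X_t)$ in the span of
\eqref{eq:list}. There are at most $T$ phases and $T$ queries, so
\begin{equation}\label{eq:dim}
\dim\cE_{<j}\le(M+1)T+T\le2KT .
\end{equation}
The list has at most $2KT+4T\le4KT$ elements. The rounding is thus well defined
and has the required accuracy. Finally, Lemma~\ref{lem:chain}(b),
\eqref{eq:triple}, and Lemma~\ref{lem:flatten}(b) give $\|Df_t(X_t)\|\le CKT$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:hidden}}

\begin{proof}
The earlier history is fixed throughout. We omit the link index from
$N,V_i,v_i,G,W$, and a subscript $k$ on $N,G,W$ denotes a shard.

\paragraph{A random link.}
Set $q=\lceil Q/(4KM)\rceil$. For each $i$, choose a $q$-dimensional subspace
$\cU_i$ of the range of $P_i$ in $\cH$ that is orthogonal to every shard of every
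element of $\cE_{<j}$. By \eqref{eq:dim}, this imposes at most $2K^2T$ linear
conditions. The choice is possible by \eqref{eq:size}. Let $\cU=\bigoplus_i\cU_i$,
let $P_\cU$ be the orthogonal projection onto it, and let $d=Mq\ge Q/(4K)$.

Draw independent centered Gaussian vectors $Z_0,\dots,Z_K$ in $\cU$ with
covariance $I/d$. Put
\[
v_i=P_iZ_0,\qquad
N_k=\sqrt{\frac K{K-1}}\Bigl(Z_k-\frac1K\sum_{l=1}^KZ_l\Bigr).
\]
Then $\bar N=0$, and $N$ and all $V_i$ are orthogonal to $\cE_{<j}$. Each of
$M\|V_i\|^2$ and $M\|P_iN\|^2$ is a chi-squared variable divided by its number of
degrees of freedom, which is at least $q$. By Chebyshev's inequality,
\begin{equation}\label{eq:norms}
M\|V_i\|^2,\ M\|P_iN\|^2\in[1/2,2]\quad\text{for all }i,
\end{equation}
except with probability at most $16M/q\le0.1$.

To bound $\|N\|_\op$, extend each $Z_k$ by an independent component to a Gaussian
vector $\tilde Z_k$ with covariance $I/d$ on all of $\cH$. Its entries in matrix
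$a$ are independent with variance $Q/(Km_ad)\le4/m_a$. The standard facts and
\eqref{eq:size} give
\[
\mathbb E\bigl\|[\tilde Z_1,\dots,\tilde Z_K]\bigr\|_\op
\le6+\sqrt{8\log S/\min_am_a}<9 .
\]
By Jensen's inequality, the same bound holds for $[Z_1,\dots,Z_K]$. Subtracting
the mean shard multiplies each matrix on the right by an orthogonal projection.
Hence $\mathbb E\|N\|_\op<13$, and $\|N\|_\op\le100$ except with probability
$0.13$. Call a draw \emph{regular} if it satisfies this bound and
\eqref{eq:norms}. A regular draw satisfies \eqref{eq:link}, so
Lemma~\ref{lem:consistent} applies to the phase that it generates.

\paragraph{Counting the possible records.}
For a query $t$ of this phase, the \emph{record} of rank $k$ consists of $t$ and
the following data for each $t_j\le s<t$:
\begin{itemize}[leftmargin=1.5em,itemsep=0pt]
\item the revealed index and the message sent to rank $k$;
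\item either the index of the repeated answer or the integers that specify the
rounded coordinates of $g_{s,k}$.
\end{itemize}
For a regular draw, each step has at most $4KT$ such integers. A shard of
$Df_s(X_s)$ has norm at most $CK^{3/2}T$. Each integer therefore has absolute
value at most $CK^3T^2/r_T\le\exp(CK^2T^2)$. For given $t$, messages of total
length $\ell$ can be written with separators in at most $3^{\ell+T}$ ways. The
records with total message length $\ell$ thus lie in a fixed set of size at most
\[
3^\ell e^\Gamma,\qquad \Gamma=C_3K^3T^4,
\]
where $C_3$ is a large absolute constant that does not depend on $C_0$.

\paragraph{One fixed record.}
Fix a rank $k$ and a record in this set. Let $I$ be its set of revealed indices.
From the record, $G_k$, and $(v_i)_{i\in I}$, one can replay the computation of
rank $k$. At each step, the earlier answers and messages determine its query.
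These data determine its list \eqref{eq:list}, and the record then determines its
next gradient shard. The replay defines a Borel function
$\xi=\xi(G_k,(v_i)_{i\in I})$ that equals $X_{t,k}$ whenever this record occurs.
We set $\xi=0$ on arguments for which the record cannot be replayed.

We do not condition on the occurrence of the record. The vectors $N_k$ and $Z_0$
are independent Gaussians with equal covariance. Therefore $G_k=N_k+Z_0$ and
$W_k=N_k-Z_0$ are independent, and components in different groups are also
independent. The vector $\sum_{i\notin I}P_iW_k$ is consequently independent of
$\xi$. It is centered Gaussian with variance $2/d$ in each direction of
$\bigoplus_{i\notin I}\cU_i$. With $\alpha_\ell^2=8(\ell+\Gamma)/d$, we obtain
\begin{equation}\label{eq:tail}
\Pr\Bigl[\Bigl\langle\sum_{i\notin I}P_iW_k,\xi\Bigr\rangle
>\alpha_\ell\|P_\cU\xi\|\Bigr]
\le e^{-d\alpha_\ell^2/4}=e^{-2\ell-2\Gamma}.
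\end{equation}
The sum over all ranks, lengths, and records is at most
$Ke^{-\Gamma}\sum_{\ell\ge0}(3/e^2)^\ell\le0.1$. Hence there is a regular draw for
which none of the events in \eqref{eq:tail} occurs. Fix such a draw.

\paragraph{The phase is blocked.}
Let $X_t$ be a query of the phase. Let $I$ be the set revealed before it, and let
$\ell_k$ be the message length in the record of rank $k$. The rule for ending
phases gives $|I|\le M/256$ and $\sum_k\ell_k\le Q/4096$. If $C_0\ge4096C_3$, then
\[
\frac1K\sum_k\alpha_{\ell_k}^2
\le32\Bigl(\frac1{4096}+\frac{K\Gamma}Q\Bigr)\le\frac1{64}.
\]
By \eqref{eq:norms}, we also have
$\|\sum_{i\in I}P_iW\|^2\le4|I|/M\le1/64$. The choice of $\cU$ gives
$P_\cU X_{t,k}=P_\cU Y_{t,k}$. Split $W$ into its revealed and unrevealed groups
and apply Cauchy--Schwarz:
\[
\langle W,X_t\rangle
\le\frac18\|Y_t\|+\frac1K\sum_k\alpha_{\ell_k}\|Y_{t,k}\|
\le\frac14\|Y_t\|=\frac14\|\Pi_jX_t\| .
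\]
Lemma~\ref{lem:chain}(e) yields $\hat u_j(X_t)\le1/4+2\delta<1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Before the run, fix
\[
\bar J=1+\frac{256T}M+4096R,\quad C_4=4(C_1+1),\quad
\alpha=\frac\Delta{5\bar J},\quad \mu^2=\frac{C_4\alpha}{L_\op}.
\]
Running the given method on $X\mapsto\alpha\tilde f(X/\mu)$ defines a
deterministic sharded method for $\tilde f$ with the same budget. Run
Algorithm~\ref{alg:oracle} against this rescaled method, and let $X_t$ denote its
queries. By Lemma~\ref{lem:hidden} and induction, every phase is blocked.

Let $J$ be the number of phases. Every phase except possibly the last either
contains more than $M/256$ queries or delivers more than $Q/4096$ bits. In the
second case it contributes more than $1/4096$ to \eqref{eq:budget}. Therefore
$J\le\bar J$.

Let $\tilde f=f_T$ be the result of flattening $f^{[J]}$. By
Lemmas~\ref{lem:consistent} and~\ref{lem:flatten}(c), all reported answers are
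exact values and gradients of $\tilde f$. The constructed run is thus the run of
the rescaled method on $\tilde f$.

Lemmas~\ref{lem:chain}(a) and~\ref{lem:flatten}(b) give
$\tilde f(0)-\inf\tilde f\le5\bar J$. Lemma~\ref{lem:flatten}(a) and
\eqref{eq:triple} give
\[
|\partial_H^2\tilde f|\le2(C_1+1)\min\{\|H\|_\op^2,M\|H\|_\B^2\}.
\]
Polarization bounds a symmetric bilinear form on unit vectors by twice the bound
on its quadratic form, in any norm. Hence $\nabla\tilde f$ is $C_4$-Lipschitz for
the operator norm and $C_4M$-Lipschitz for the block norm.

A query of phase $j$ has $u_j(X_t)\le\hat u_j(X_t)+2\delta<2$. By
Lemmas~\ref{lem:chain}(c) and~\ref{lem:flatten}(b), some $i$ satisfies
\[
\partial_{N_i}\tilde f(X_t)\le-\frac1{20}+\frac{\sqrt2}{100}\le-\frac1{30}.
\]
Since $\|N_i\|_\op\le100$, duality gives $\|\nabla\tilde f(X_t)\|_*\ge1/3000$.

Set $f(X)=\alpha\tilde f(X/\mu)$. Its initial gap is at most $\Delta$, and its
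smoothness constants are at most $L_\op$ and $ML_\op\le L_\B$. Thus $f\in\cF$. At
every query of the original method, the gradient has nuclear norm at least
\[
\frac\alpha{3000\mu}=\frac1{3000}\sqrt{\frac{\Delta L_\op}{5C_4\bar J}} .
\]
Finally, $M\ge L_\B/(2L_\op)$ implies
$\bar J/L_\op\le4096\,[(1+R)/L_\op+T/L_\B]$. This proves the theorem.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:upper}}

\begin{proof}
Let $U$ be the polar factor of an $m\times n$ gradient matrix with $n\le4m$. Round
its entries independently and without bias to adjacent multiples of
$s=c_0/\sqrt m$. For a small absolute constant $c_0$, the standard facts bound the
expected operator-norm error by $1/2$. Some rounding $\widehat U$ therefore has
$\|\widehat U-U\|_\op\le1/2$. The coordinator selects the first such rounding in a
fixed order. The Frobenius norm of $U$ is at most $\sqrt n$, so
\[
\sum_{x,y}|\widehat U_{xy}|/s\le\sqrt{mn}\,\sqrt n/s+mn=(1+1/c_0)mn .
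\]
A signed unary code sends these integers to their ranks in $Cmn$ bits. Summing
over matrices gives $CQ$ bits per full step.

Put $\varepsilon=8\varepsilon_\star(T,R)$. Use stepsize $2\varepsilon/(9L_\op)$ for
full updates and $\varepsilon/L_\B$ for blockwise updates. Suppose that every
queried gradient has nuclear norm greater than $\varepsilon$. A full step of size
$\eta$ decreases $f$ by at least
\[
\frac{\eta\varepsilon}2-\frac98L_\op\eta^2=\frac{\varepsilon^2}{18L_\op}.
\]
The sum of the nuclear norms of the shards is at least the nuclear norm of the
gradient. A blockwise step therefore decreases $f$ by at least
$\varepsilon^2/(2L_\B)$. Smoothness also gives
$f(X_{T-1})-\inf f\ge\varepsilon^2/(2L_\op)$.

Let $R'=\min\{\lfloor R\rfloor,T-1\}$, so that $R'+1\ge(1+R)/2$. Summing the
decreases gives
\[
\Delta\ge\frac{\varepsilon^2}{18}
\Bigl(\frac{R'+1}{L_\op}+\frac{T-1-R'}{L_\B}\Bigr)
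\ge\frac{\varepsilon^2}{18}\max\Bigl\{\frac{1+R}{2L_\op},\frac T{L_\B}\Bigr\}
\ge\frac{64}{54}\Delta .
\]
This contradiction proves the error bound.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:minimax}}

\begin{proof}
The lower bounds in (a) and (b) follow from Theorem~\ref{thm:lower} and the
remarks after \eqref{eq:budget}. Proposition~\ref{prop:upper} gives the upper
bound in (a). For (b), apply it with $R=\min\{T,B/(CQ)\}$, which changes
$\varepsilon_\star$ by at most a constant factor. The same two results show that
the minimax error at budget $rT$ is of order $\varepsilon_\star(T,rT)$. When
$rT\ge1$,
\[
\frac T{L_{\mathrm{eff}}(r)}\le\frac{1+rT}{L_\op}+\frac T{L_\B}
\le\frac{3T}{L_{\mathrm{eff}}(r)},
\]
which proves (c).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:dichotomy}}

\begin{proof}
Theorem~\ref{thm:lower} gives $c\,\varepsilon_\star(T,R)\le\varepsilon$, or
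equivalently
\[
1+R+\frac{L_\op}{L_\B}T\ge\frac{c^2L_\op\Delta}{\varepsilon^2}.
\]
By the assumption on $\varepsilon$, the first term on the left is at most one
third of the right side. One of the other two terms is therefore at least one
third of it.
\end{proof}

\end{document}
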